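# Capturing unstable periodic orbits of fractional-order chaotic systems with small inputs via delayed feedback control

Claude

*Autonomous unpublished manuscript*

## Abstract

An unstable periodic orbit of an integer-order chaotic system can be stabilized by an input of size $\varepsilon$ if one first waits for a close return. The waiting time is a power of $1/\varepsilon$. This article determines what replaces that law for periodically forced analytic Caputo systems of order $0<\alpha<1$.

For a hyperbolic orbit and a fixed stabilizing linear controller with finite memory, the *logarithm* of the waiting time has exact order $\varepsilon^{-1/(m+\alpha)}$. Here $m=0$ for linear state feedback and $m=1$ for Pyragas feedback. The result assumes that the uncontrolled trajectory has a recurrence property and an averaging property, and that the controller detects the difference between the mean of the trajectory and that of the orbit.

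Whenever linear state feedback stabilizes the orbit, we also construct delayed feedback controllers with uniformly bounded gains that capture a recurrent trajectory in time $\exp O(\log^3(1/\varepsilon))$. They need the exact period, but the orbit, the order and the linearization only to a fixed accuracy.

Both trajectory properties are proved for almost every initial state near the attractor when $\alpha$ is close to one and the integer-order system has a transitive uniformly hyperbolic attractor with one unstable direction.

## 1. Introduction

Fractional-order (FO) models describe systems whose response depends on their entire past, and many of them behave chaotically. The control of chaos rests on an observation of Ott et al. [1]. A chaotic trajectory keeps returning to each unstable periodic orbit (UPO) in its attractor, so an arbitrarily small input can capture the orbit. The waiting time is a power of the input bound [1, 2]. Pyragas [3] replaced knowledge of the orbit by a delayed copy of the state.

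Several authors have carried these schemes over to FO systems. Gjurchinovski et al. [4] stabilized UPOs numerically by delayed feedback and noted the absence of an analytical treatment. Sadeghian et al. [5] studied fractional delayed feedback, and Rahimi et al. [6] used linear feedback. Yaghooti et al. [7] proposed an adaptive delayed feedback, found it superior to linear feedback in simulations, and left input constraints for future work. Caputo systems have no nonconstant periodic solutions [8], so a UPO must be understood as a limiting orbit. Haacker et al. [9] studied the linear stability of such orbits.

These works leave two questions open. First, can a small input still capture a UPO when the system remembers its chaotic past, and how long must one wait? Second, does delayed feedback have a provable advantage over linear feedback?

This article answers both for hyperbolic orbits of forced analytic systems. Let $\tau_\varepsilon$ be the first time at which the controller can be switched on and capture the orbit with $|u|\le\varepsilon$. Under the recurrence, averaging and nondegeneracy conditions of Sections 3 and 4, stabilizing controllers behave as follows.

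| Controller | $\log\tau_\varepsilon$ |
|---|---|
| Linear state feedback | $\asymp\varepsilon^{-1/\alpha}$ |
| Pyragas feedback | $\asymp\varepsilon^{-1/(1+\alpha)}$ |
| Fixed feedback of $m$-th delayed differences | $\asymp\varepsilon^{-1/(m+\alpha)}$ |
| Proposed controllers | $O(\log^3(1/\varepsilon))$ |

The reason is a slow drift. After $N$ periods near the orbit, the memory of the chaotic motion still displaces the state by about $N^{-\alpha}$. An $m$-th difference reduces this to $N^{-m-\alpha}$. The drift becomes small enough only after an atypical stretch of $N$ periods, and such a stretch takes a time exponential in $N$ to occur. The proposed controllers extrapolate the drift instead of opposing it.

Several ingredients have earlier sources. Multiple delays and past inputs were used for chaos control in [10, 11], and higher delayed differences in repetitive control [12]. Subtracting the predicted effect of the input follows Smith [13]. Polynomials with bounded coefficients and a zero of high order at one were studied in [14]. The statistical argument adapts Dolgopyat's standard pairs [15] to equations with memory.

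Throughout, the system is disturbance-free and runs uncontrolled until the switch, so model-based targeting [16] is not covered. The trajectory conditions are verified for $\alpha$ near one and transitive uniformly hyperbolic attractors with one unstable direction. They are not verified here for the Duffing and gyro models of [7].

Section 2 collects background material, and Section 3 formulates the problem. Section 4 proves the waiting-time law and designs the new controllers. Section 5 applies the results to chaotic attractors, and Section 6 concludes.

## 2. Preliminaries

**Definition 1.** Let $I^\alpha z(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}z(s)\,ds$. A continuous function $x$ solves the Caputo equation $D^\alpha x=z$ if $x=x(0)+I^\alpha z$.

*Notation.* The space $\mathcal B$ consists of the bounded Borel functions on $\mathbb R$, real or complex, with the supremum norm $\|\cdot\|$. We write $\|z\|_{\le b}=\sup_{t\le b}|z(t)|$ and $(\sigma z)(t)=z(t-1)$. Convolutions are taken over $\mathbb R$. The symbol $\|\cdot\|_1$ denotes the $L^1$ norm of a kernel, or the sum of the absolute coefficients of a polynomial. Positive constants $c,C$ may change from line to line.

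Let $k(t)=k_\alpha(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$ for $t>0$, where $E_{\alpha,\alpha}$ is the Mittag-Leffler function, and let $k(t)=0$ otherwise. This is a probability density with Laplace transform $1/(1+s^\alpha)$. For $0<\alpha<1$ it has the representation [17]

$$k(t)=\frac{\sin\alpha\pi}{\pi}\int_0^\infty\frac{s^\alpha e^{-st}\,ds}{s^{2\alpha}+2s^\alpha\cos\alpha\pi+1}.$$

The denominator is at least $\sin^2\alpha\pi$. Hence, with $\beta=1/\Gamma(1-\alpha)$,

$$|k^{(i)}(t)|\le C\,2^i\,i!\,t^{-1-\alpha-i}\quad(i\ge0),\qquad \int_t^\infty k\sim\beta t^{-\alpha}\quad(t\to\infty).\tag{1}$$

By Scheffé's lemma, $k_\alpha$ depends continuously in $L^1$ on $\alpha\in(0,1]$. Note that $k_1(t)=e^{-t}$.

We use one result from smooth ergodic theory.

**Theorem 1** ([18, 19]). *Let $\Lambda$ be a transitive uniformly hyperbolic attractor of a $C^2$ diffeomorphism $P$. There is an invariant probability measure $\mu$ with support $\Lambda$ such that, for Lebesgue almost every $y$ near $\Lambda$ and every continuous $\varphi$,*

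$$\frac1W\sum_{i<W}\varphi(P^iy)\to\int\varphi\,d\mu .$$

*The local stable manifolds foliate a neighborhood of $\Lambda$ and are contracted uniformly. Their holonomies between uniformly transversal submanifolds are absolutely continuous, with uniformly bounded Jacobians.*

## 3. Problem Statement

Take the period as the unit of time and consider

$$D^\alpha x=f(t,x)+Bu,\qquad x(0)=x_0\in\mathbb R^n.\tag{2}$$

The matrix $B$ is constant. The function $f$ is $1$-periodic in $t$, and it extends to a jointly continuous function that is holomorphic in $x$ on a complex neighborhood of $\mathbb R^n$. For the chain systems of [7], $B$ is the last coordinate vector once the known input gain is absorbed into $u$.

Put $G(t,x)=x+f(t,x)$, and set $x(t)=x_0$ for $t<0$. By variation of constants, (2) is equivalent to

$$x=k*h,\qquad h(t)=\begin{cases}x_0,&t<0,\\ G(t,x(t))+Bu(t),&t\ge0.\end{cases}\tag{3}$$

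The solution with $u=0$ is called the *free trajectory*.

**Definition 2.** A *periodic orbit* is a continuous $1$-periodic solution of $p=k*G(\cdot,p)$. This is the Liouville–Weyl notion used in [9]. Let $A(t)=G_x(t,p(t))$. The orbit is *hyperbolic* if $z\mapsto z-k*(Az)$ has a bounded inverse $\mathcal G$ on $\mathcal B$.

For a hyperbolic orbit, define the periodic matrix function $Y$ by $Yv=\mathcal Gv$ for constant vectors $v$. Set

$$e=x-p,\qquad \eta=h-G(\cdot,p),\qquad F(t,e)=G(t,p+e)-G(t,p)-A(t)e.$$

Then

$$e=k*\eta,\qquad \eta=Ae+F(\cdot,e)+Bu\quad\text{for }t\ge0.\tag{4}$$

Fix an *admissible radius* $\rho$. This means that $F(t,\cdot)$ is holomorphic on the complex ball of radius $2\rho$, with Lipschitz constant at most $1/(8\|\mathcal G\|)$. Every small $\rho$ is admissible.

A controller switched on at an integer time $j\ge1$ has the form

$$u=\mathcal KQ(\sigma)e+\mathcal Hu\quad(t\ge j),\qquad u=0\quad(t<j).\tag{5}$$

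Here $Q$ is a nonzero real polynomial, and $\mathcal K,\mathcal H$ are real bounded linear operators on $\mathcal B$ that commute with $\sigma$. The controller has a finite *memory* $d\ge\max(1,\deg Q)$. That is, $\mathcal Ke(t)$ and $\mathcal KQe(t)$ depend only on $e|_{[t-d,t]}$, and $\mathcal Hu(t)$ depends only on $u|_{[t-d,t-1]}$. The closed loop can therefore be solved uniquely, step by step, as long as $x$ stays bounded.

The *order* $m$ of the controller is the multiplicity of $1$ as a zero of $Q$. Linear state feedback has $Q=1$ and order zero. Pyragas feedback and its extended form [10] have $Q=1-\sigma$ and order one. If $m\ge1$, then $Qe=Qx$, so the control law does not use $p$.

**Definition 3.** The controller is *stabilizing with bound $g$* if $\|\mathcal K\|,\|\mathcal H\|,\|Q\|_1\le g$ and

$$\|z\|_{\le b}+\|u\|_{\le b}\le g\big(\|z-k*(Az+Bu)\|_{\le b}+\|u-\mathcal KQz-\mathcal Hu\|_{\le b}\big)\tag{6}$$

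for every $b$ and all $z,u\in\mathcal B$ that vanish near $-\infty$. This is bounded-input bounded-output stability of the linearized loop.

**Definition 4.** Switching at $j$ *captures* the orbit if $|e(t)|\le\rho$ for all $t\ge j$, and $e(t)\to0$ and $u(t)\to0$. The *waiting time* $\tau_\varepsilon$ is the least $j$ at which switching captures the orbit with $\|u\|\le\varepsilon$. It is infinite if there is no such $j$.

**Definition 5.** A bounded free trajectory is *recurrent* if, for some $C$ and all large $N$, there is an integer $0\le a\le e^{CN}$ with $|e|\le\rho$ on $[a,a+N]$. It *has mean $\bar x$ to within $\kappa$* if there are integers $W_j\asymp\log j$ such that, for all large $j$,

$$\Big|\frac1{W_j}\int_i^{i+W_j}x\,dt-\bar x\Big|\le\kappa,\qquad i=0,1,\dots,j.$$

The second property is a law of large numbers of Erdős–Rényi type [20]. The objective is to determine the growth of $\tau_\varepsilon$ as $\varepsilon\to0$, and to design controllers that reduce it.

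## 4. Stability Analysis and Control Scheme Design

In this section $0<\alpha<1$, the orbit $p$ is hyperbolic with mean $\bar p=\int_0^1p\,dt$, and the free trajectory is bounded. Define

$$c_m=\sum_{i=0}^m(-1)^i\binom mi(i+1)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-s}(1-e^{-s})^m\,ds\in(0,1].$$

**Theorem 2.** *Fix a stabilizing controller of order $m\ge0$. The following bounds hold for all small $\varepsilon$.*

*(a) If the free trajectory is recurrent, then $\log\tau_\varepsilon\le C\varepsilon^{-1/(m+\alpha)}$.*

*(b) Let $v=\bar x-\bar p$ satisfy $\mathcal K(Yv)\ne0$, and let the free trajectory have mean $\bar x$ to within*

$$\kappa_0=\frac{c_m\|\mathcal K(Yv)\|}{2^{m+2}\|\mathcal K\|\,\|Y\|}.$$

*Then $\log\tau_\varepsilon\ge c\,\varepsilon^{-1/(m+\alpha)}$.*

To do better, the order must grow as $\varepsilon\to0$ while the stability margin stays fixed. Let $\mathcal Tu=\mathcal G(k*Bu)$ be the bounded response of the linearized plant. For an integer $\nu\ge1$, truncate it by

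$$\mathcal T_\nu u(t)=\mathcal T\big(u\,1_{[i-\nu,\,i+\nu-1]}\big)(t),\qquad i=\lfloor t\rfloor.$$

For $m\ge1$, define

$$R_m=\sum_{i=0}^{m-1}r_i\,\sigma^{\nu(1+i^2)},\qquad r_i=\prod_{0\le l<m,\ l\ne i}\frac{1+l^2}{l^2-i^2}.$$

The proposed control law is

$$u=\mathcal K\big[x-R_m(x-\mathcal T_\nu u)\big].\tag{7}$$

The signal $x-\mathcal T_\nu u$ is the state with the effect of the input removed, and $R_m$ extrapolates it from past periods. Every delay in $R_m$ is at least $\nu$, so (7) uses $u$ only up to time $t-1$.

**Theorem 3.** *Suppose that the linear state feedback $u=\mathcal Ke$ is stabilizing. There are $\nu$ and $g$ such that, for every $m\ge1$, the controller (7) has order $m$ and is stabilizing with bound $g$. If the free trajectory is recurrent and $m=\lceil\log_2(1/\varepsilon)\rceil$, then for all small $\varepsilon$*

$$\log\tau_\varepsilon\le C\log^3(1/\varepsilon).$$

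*The same controllers have these properties for every plant and orbit with the same period and input matrix whose $(\alpha,A)$ lies in a fixed neighborhood of the design values. The neighborhood does not depend on $\varepsilon$.*

**Remark 1.** For chain systems a stabilizing $\mathcal K$ always exists. Choose a periodic row $K(t)$ such that $f_x(t,p)+BK$ is the companion matrix of $(s+1)^n$. Then $A+BK$ is constant and nilpotent, and a finite Neumann series gives (6). If $B=I$, one can take $K=-A$.

### 4.1 The slow drift

Fix $m\ge0$ and a large $\ell$. Following the standard construction of smooth cutoffs [21], let $\chi$ be the convolution of $1_{[\ell,\infty)}$ with the uniform densities on $[0,\ell/i]$, $i=1,\dots,m$. Put

$$L=\Big(1+\sum_{i=1}^m\frac1i\Big)\ell,\qquad \gamma=\frac{\alpha\log L}{2L},\qquad k_{\rm far}=\chi k,\qquad k_{\rm near}=(1-\chi)k.$$

Then $\chi=0$ below $\ell$, $\chi=1$ above $L$, and $|\chi^{(i)}|\le2^i\,i!\,\ell^{-i}$ for $i\le m$. Leibniz's rule and (1) give

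$$\|k_{\rm far}^{(i)}\|_1\le C\,i!\,(4/\ell)^i\,\ell^{-\alpha},\qquad 0\le i\le m.\tag{8}$$

Also,

$$\int_0^Lk(s)(e^{\gamma s}-1)\,ds\le\gamma e^{\gamma L}\int_0^Ls\,k(s)\,ds\le CL^{-\alpha/2}\log L.\tag{9}$$

In Lemmas 1–4, the constants and the threshold for "large $\ell$" may depend on the plant, on bounds for the trajectory and on $g$. They do not depend on $m$, $\ell$ or $d$.

**Lemma 1.** *Let $z\in\mathcal B$, $\|\tilde A-A\|\le1/(8\|\mathcal G\|)$ and $w=z-k_{\rm near}*(\tilde Az)$. For large $\ell$ and every $t_0$,*

$$|z(t_0)|\le2\|\mathcal G\|\sup_te^{-\gamma|t-t_0|}|w(t)|.$$

*Proof.* With $\omega(t)=e^{-\gamma|t-t_0|}$,

$$\omega z-k*(A\omega z)=\omega w+\big[\omega\cdot k_{\rm near}*(\tilde Az)-k*(A\omega z)\big].$$

We have $|\omega(t)/\omega(t-s)-1|\le e^{\gamma s}-1$. By (8) and (9), the bracket has norm at most $\|\omega z\|/(2\|\mathcal G\|)$ for large $\ell$. Apply $\mathcal G$ and absorb this term. ∎

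**Lemma 2.** *Let $\eta\in\mathcal B$ satisfy $\|\eta\|\le M$, and put $\Phi=k_{\rm far}*\eta$. For large $\ell$, the equation*

$$e^*=\Phi+k_{\rm near}*\big(Ae^*+F(\cdot,e^*)\big)\tag{10}$$

*has a solution on $\mathbb R$ with the following properties.*

*(i) $\|e^*\|\le C\ell^{-\alpha}$.*

*(ii) If $\deg Q\le d\le\ell/16$ and $Q$ vanishes to order $m$ at $1$, then $\|Qe^*\|\le C\|Q\|_1\ell^{-\alpha}(8d/\ell)^m$.*

*(iii) If $m\ge1$, then $\|e^*-Y\Phi\|\le C\ell^{-2\alpha}$.*

*Proof.* Rewrite (10) as

$$e^*=\mathcal G\big[\Phi-k_{\rm far}*(Ae^*)+k_{\rm near}*F(\cdot,e^*)\big].\tag{11}$$

For every small complex $\Phi\in\mathcal B$, the right side is a $\frac12$-contraction of the ball of radius $\rho$. Its fixed point $\mathcal S(\Phi)$ is Lipschitz in $\Phi$, vanishes at $0$ and commutes with $\sigma$. It is holomorphic in $\Phi$, being a uniform limit of Picard iterates. Now (8) gives (i), and also (ii) when $m=0$.

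Let $m\ge1$ and put $\Phi_\zeta=\sum_{i<m}\zeta^i\Phi^{(i)}/i!$. By (8), $\|\Phi_\zeta\|\le C\ell^{-\alpha}$ for complex $|\zeta|\le\ell/8$. For integers $0\le j\le d$, Taylor's formula gives

$$\sigma^je^*=\mathcal S(\sigma^j\Phi)=\mathcal S(\Phi_{-j})+O\big(\ell^{-\alpha}(4d/\ell)^m\big).$$

By Cauchy's estimates, $\mathcal S(\Phi_\zeta)$ differs on $|\zeta|\le d$ from its Taylor polynomial of degree $m-1$ by $O(\ell^{-\alpha}(8d/\ell)^m)$. The coefficients $q_j$ of $Q$ satisfy $\sum_jq_jj^i=0$ for $i<m$, so they annihilate that polynomial. This proves (ii).

Finally, (11) gives $e^*-\mathcal G\Phi=O(\ell^{-2\alpha})$. Since $Y=I+k*(AY)$,

$$\big(Y\Phi-k*(AY\Phi)-\Phi\big)(t)=\int_0^\infty k(s)(AY)(t-s)\,[\Phi(t)-\Phi(t-s)]\,ds.$$

The right side is bounded by $C\ell^{-\alpha}\int k(s)\min(1,s/\ell)\,ds\le C\ell^{-2\alpha}$. Applying $\mathcal G$ proves (iii). ∎

**Lemma 3.** *Let a solution of (4) satisfy $\|\eta\|_{\le b}\le M$ and $|e|\le\rho$ on $[a,b]$, where $0\le a<b\le\infty$. Let $e^*$ be given by Lemma 2 for $\eta1_{(-\infty,b]}$. Then, for $t\in[a,b]$,*

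$$|e(t)-e^*(t)|\le C\Big(\sup_{[a,b]}|u|+e^{-\gamma(t-a-L)}+e^{-\gamma(b-t)}\Big).$$

*Proof.* Put $z=(e-e^*)1_{[a,b]}$, and define

$$\tilde A=A+1_{[a,b]}\int_0^1F_e(\cdot,e^*+sz)\,ds.\tag{12}$$

Then $z-k_{\rm near}*(\tilde Az)$ equals $k_{\rm near}*Bu$ on $[a+L,b]$ and is bounded by $C$ elsewhere. Apply Lemma 1. ∎

**Lemma 4.** *Let a controller of order $m$ and memory $d$ be stabilizing with bound $g$. There is $c_*>0$, depending only on the plant and $g$, with the following property. For large $\ell\ge16d$, put*

$$\varepsilon_*=\ell^{-\alpha}(8d/\ell)^m,\qquad\gamma_*=\min(\gamma,c_*/d),$$

*and let $N\ge L+d+\gamma_*^{-1}\log(1/\varepsilon_*)$ be an integer. If the free trajectory satisfies $|e|\le\rho$ on $[a,a+3N]$ for an integer $a\ge0$, then switching at $j=a+2N$ captures the orbit with $\|u\|\le C\varepsilon_*$.*

*Proof.* We first derive a weighted form of (6). Let $\omega(t)=e^{\gamma_*(t-b)}$ for $t\le b$, and put

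$$w_1=z-k_{\rm near}*(\tilde Az+Bu),\qquad w_2=u-\mathcal KQz-\mathcal Hu.$$

Apply (6) to $(\omega z,\omega u)$. The errors in the first equation are estimated as in Lemma 1. By finite memory, moving $\omega$ through $\mathcal KQ$ and $\mathcal H$ costs at most $C(e^{c_*}-1)(\|\omega z\|_{\le b}+\|\omega u\|_{\le b})$. If $c_*$, $1/\ell$ and $\|\tilde A-A\|$ are small, all errors can be absorbed, and

$$|z(b)|+|u(b)|\le2g\big(\|\omega w_1\|_{\le b}+\|\omega w_2\|_{\le b}\big).\tag{13}$$

Choose $\rho_1\le\rho$ so that (13) applies to the matrix (12) whenever $|e|,|e^*|\le\rho_1$.

Lemmas 2 and 3, applied to the free trajectory on $[a,a+3N]$, give

$$|e|\le\rho_1/2,\qquad|\mathcal KQe|\le C\varepsilon_*\qquad\text{on }[j-N,j].\tag{14}$$

Now consider the controlled trajectory. Suppose, for some $b\ge j$, that $|e|\le\rho_1$ on $[j-N,b]$ and $\|u\|_{\le b-1}\le1$. Then (5) bounds $u$, and hence $\eta$, up to time $b$. Let $e^*$ correspond to $\eta1_{(-\infty,b]}$. Put $z=(e-e^*)1_{[j-N,b]}$ and define $\tilde A$ as in (12).

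On $[j-N+L+d,b]$ we have $w_1=0$. On the same interval, $w_2=\mathcal KQe^*$ for $t\ge j$, and $w_2=\mathcal KQe^*-\mathcal KQe$ for $t<j$. Thus $|w_2|\le C\varepsilon_*$ there, by Lemma 2(ii) and (14). At earlier times $w_1$ and $w_2$ are bounded by $C$, and $\omega\le\varepsilon_*$. Hence (13) gives

$$|u(b)|\le C\varepsilon_*\le1,\qquad|e(b)|\le C\ell^{-\alpha}\le\rho_1/2.$$

The supposition holds at $b=j$. By these bounds and the continuity of $e$, it holds for every $b\ge j$.

To prove convergence, repeat the estimate with an arbitrarily large $\ell'$ in place of $\ell$ and with $z=(e-e^*)1_{[j,b]}$. Letting $b\to\infty$ gives $\limsup(|e|+|u|)\le C(\ell')^{-\alpha}$. Therefore $e\to0$ and $u\to0$. ∎

**Remark 2.** After (14), the proof uses nothing more about the free trajectory than its boundedness. So (14) is a causal switching test. For $m\ge1$, it requires only the measured signal $\mathcal KQx$ and the position of the orbit to a fixed accuracy.

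### 4.2 Proof of Theorem 2

**(a)** Take $\ell=C'\varepsilon^{-1/(m+\alpha)}$, with $C'$ so large that the input bound of Lemma 4 is at most $\varepsilon$. Here $m$ and $d$ are fixed, so $\gamma_*\asymp\ell^{-1}\log\ell$ and $\log(1/\varepsilon_*)=O(\log\ell)$. We may therefore take $N\asymp\ell$. Recurrence gives $\tau_\varepsilon\le e^{CN}+2N$.

**(b)** Suppose that switching at $j$ captures the orbit with $\|u\|\le\varepsilon\le1$. The memory of the free motion is

$$\phi(t)=\int_0^\infty k(t+s)\,\eta(j-s)\,ds.$$

*Step 1: the state follows the memory.* For large $t$, apply Lemmas 2 and 3 on $[j,\infty)$. Use the cutoff of order one, and choose $\ell$ so that $t=(1+4/\alpha)L$. Then $e^{-\gamma(t-L)}=L^{-2}$, and

$$e(j+t)=Y(t)\Phi(j+t)+O(\varepsilon+t^{-2\alpha}).$$

In particular, $|\eta(j+s)|\le C(\varepsilon+s^{-\alpha})$ for all $s>0$. Since $\chi=1$ on $[t,\infty)$ and $k_{\rm far}\le Ct^{-1-\alpha}$,

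$$\Phi(j+t)-\phi(t)=\int_0^tk_{\rm far}(t-s)\,\eta(j+s)\,ds=O(\varepsilon+t^{-2\alpha}).$$

Thus, uniformly in $j$,

$$e(j+t)=Y(t)\phi(t)+O(\varepsilon+t^{-2\alpha}).\tag{15}$$

*Step 2: the memory is not small.* Let $W=W_j$. Because $x=k*h$, the averages of $x$ and $h$ over a window of length $W$ differ by at most $C\int k(s)\min(1,s/W)\,ds$, which tends to zero. For large $j$, the average of $\eta$ over each such window in $[0,j]$ with integer endpoints is therefore within $2\kappa_0$ of $v$.

Split the integral defining $\phi$ into $\lfloor j/W\rfloor$ windows and a remainder. On each window, write $\eta$ as its average plus a function of mean zero. The second part contributes at most $CW\int|k'|$ over that window. Summing,

$$\Big|\phi(t)-v\int_t^\infty k\Big|\le2\kappa_0\int_t^\infty k+CWt^{-1-\alpha}+Cj^{-\alpha}.$$

Take $N=C_1W$ with a large fixed integer $C_1$. For large $j$ we obtain

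$$\phi(iN)=\beta(iN)^{-\alpha}(v+\xi_i),\qquad|\xi_i|\le3\kappa_0,\qquad i=1,\dots,m+1.\tag{16}$$

*Step 3: the controller responds to it.* Write $Q=(1-\sigma)^m\tilde Q$ with $\tilde Q(1)\ne0$, and put $\psi=\mathcal K\tilde Qe$. By (5), $|(1-\sigma)^m\psi|\le C\varepsilon$ on $[j,\infty)$. Applying $(1+\sigma+\dots+\sigma^{N-1})^m$ gives, for $0\le\theta\le1$,

$$\Big|\sum_{i=0}^m(-1)^i\binom mi\psi\big(j+(i+1)N+\theta\big)\Big|\le CN^m\varepsilon.\tag{17}$$

The controller has finite memory, and $|\phi'(t)|\le Ct^{-1-\alpha}$. Hence (15) yields

$$\psi(j+iN+\theta)=\tilde Q(1)\,\mathcal K\big(Y\phi(iN)\big)(\theta)+O(\varepsilon)+o(N^{-\alpha}).$$

By (16), the supremum over $\theta$ of the left side of (17) is at least

$$|\tilde Q(1)|\beta N^{-\alpha}\big(c_m\|\mathcal K(Yv)\|-3\cdot2^m\kappa_0\|\mathcal K\|\|Y\|\big)-C\varepsilon-o(N^{-\alpha}).$$

The expression in parentheses equals $\frac14c_m\|\mathcal K(Yv)\|>0$. Consequently there is $j_0$, independent of $\varepsilon$, such that

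$$\varepsilon\ge cN^{-m-\alpha}\ge c(\log j)^{-m-\alpha}\qquad\text{if }j\ge j_0.\tag{18}$$

A capture at one of the finitely many times $j<j_0$ needs a nonzero input. Otherwise the free trajectory would converge to $p$, which would force $|v|\le\kappa_0$, whereas $\kappa_0\le|v|/4$ and $v\neq0$. Thus $\tau_\varepsilon\ge j_0$ for small $\varepsilon$, and (18) proves the claim. ∎

### 4.3 Proof of Theorem 3

*Step 1: the predictor has bounded gain.* The $r_i$ are the Lagrange weights for extrapolation to $0$ from the $m$ nodes $\nu(1+i^2)$. This extrapolation is exact for polynomials of degree below $m$, and not for degree $m$. So $Q=1-R_m$ has a zero of order exactly $m$ at $1$. The law (7) has the form (5) with $\mathcal H=\mathcal KR_m\mathcal T_\nu$.

Put $q=m-1$. Euler's product gives $\prod_{l=0}^q(1+l^2)\le(q!)^2\sinh(\pi)/\pi$. The product $\prod_{l\ne i}|l^2-i^2|$ equals $(q!)^2$ for $i=0$. For $i\ge1$ it equals $\frac12(q-i)!(q+i)!\ge\frac12(q!)^2$. Therefore

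$$\sum_i|r_i|\le\frac{\sinh\pi}{\pi}\Big(1+2\sum_{i\ge1}\frac1{1+i^2}\Big)=\cosh\pi<12.\tag{19}$$

*Step 2: the response is almost local.* Suppose that $\|w\|\le1$ and $w=0$ on $[t-\nu,t+\nu]$. The function $z=\mathcal Gw$ satisfies

$$z-k_{\rm near}*(Az)=w+k_{\rm far}*(Az).$$

Lemma 1, with the cutoff of order zero, gives $|z(t)|\le C(e^{-\gamma\nu}+\ell^{-\alpha})$. Since $\ell$ is arbitrary, $|\mathcal Gw(t)|\to0$ as $\nu\to\infty$, uniformly in such $w$ and $t$. Together with $k\in L^1$, this also gives $\|\mathcal T_\nu-\mathcal T\|\to0$.

*Step 3: uniform stability.* Take $z,u$ as in Definition 3 and set them to zero after $b$. Put $w_1=z-k*(Az+Bu)$ and $w_2=u-\mathcal KQz-\mathcal Hu$. Then $z-\mathcal Tu=\mathcal Gw_1$. The part of $w_1$ after $b$ has norm at most $C(\|z\|+\|u\|)$. By Step 2,

$$\|z-\mathcal T_\nu u\|_{\le b-\nu}\le\|\mathcal G\|\|w_1\|_{\le b}+\delta_\nu(\|z\|+\|u\|),\qquad\delta_\nu\to0.$$

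Moreover,

$$u-\mathcal Kz=w_2-\mathcal KR_m(z-\mathcal T_\nu u).$$

Use (6) for the feedback $u=\mathcal Ke$, together with (19). This gives

$$\|z\|+\|u\|\le C\big(\|w_1\|_{\le b}+\|w_2\|_{\le b}\big)+C\delta_\nu(\|z\|+\|u\|),$$

where $C$ is independent of $m$ and $\nu$. Fix $\nu$ with $C\delta_\nu\le\frac12$. Since $\|Q\|_1\le13$ and $\|\mathcal H\|\le12\|\mathcal K\|\|\mathcal T\|$, all the controllers (7) are stabilizing with one bound $g$.

A small change of $k$ in $L^1$ and of $A$ in $\mathcal B$ preserves hyperbolicity. It also preserves (6) with $2g$ in place of $g$, for all $m$ at once. After doubling $g$, this gives the robustness statement.

*Step 4: the waiting time.* We may take $d\asymp m^2$ and $\ell=16d$. Then $L\asymp m^2\log m$, $\gamma_*\asymp m^{-2}$ and $\varepsilon_*=\ell^{-\alpha}2^{-m}$. Lemma 4 applies with $N\asymp m^3$. For small $\varepsilon$ it gives $\|u\|\le C\ell^{-\alpha}2^{-m}\le\varepsilon$. Recurrence now yields $\log\tau_\varepsilon\le Cm^3$. ∎

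## 5. Application to Chaotic Attractors

Assume that the period map $P$ of $\dot y=f(t,y)$ has a transitive uniformly hyperbolic attractor $\Lambda$ with a one-dimensional unstable bundle. Let $p_1$ be a $1$-periodic solution with $p_1(0)\in\Lambda$. Write $y(t;y_0)$ for the solution starting at $y_0$, and put

$$\bar x=\int\varphi_0\,d\mu,\qquad\varphi_0(y_0)=\int_0^1y(t;y_0)\,dt.$$

The orbit $p_1$ is hyperbolic in the sense of Definition 2. Indeed, with $q=z-w$, the equation $z-k_1*(Az)=w$ becomes $\dot q=f_x(t,p_1)q+Aw$, which has an exponential dichotomy.

Since $k_\alpha\to k_1$ in $L^1$, the implicit function theorem continues $p_1$ to hyperbolic orbits $p_\alpha$ for $\alpha$ near one. Furthermore, $p_\alpha$, $\mathcal G_\alpha$ and $Y_\alpha$ converge in norm to their values at $\alpha=1$. Fix a small $\rho$ that is admissible for all these orbits.

**Theorem 4.** *Under these assumptions, $\Lambda$ has a neighborhood $U$ with the following properties.*

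*(a) Let a controller of order $m$ be stabilizing for $p_1$ and satisfy $\mathcal K\big(Y_1(\bar x-\bar p_1)\big)\ne0$. There is $\alpha_0<1$ such that, for every $\alpha\in(\alpha_0,1)$ and almost every $x_0\in U$, the waiting time for $p_\alpha$ satisfies*

$$\log\tau_\varepsilon\asymp\varepsilon^{-1/(m+\alpha)}\qquad(\varepsilon\to0).$$

*(b) Let a feedback $u=\mathcal Ke$ be stabilizing for $p_1$. There is $\alpha_0<1$ such that, for every $\alpha\in(\alpha_0,1)$ and almost every $x_0\in U$, the controllers of Theorem 3 capture $p_\alpha$ with $\log\tau_\varepsilon=O(\log^3(1/\varepsilon))$.*

The proof rests on the following lemma.

**Lemma 5.** *There is a neighborhood $U$ of $\Lambda$ with the following property. Let $\kappa>0$, and let $\alpha$ be sufficiently close to one. Then, for almost every $x_0\in U$, the free trajectory is bounded, is recurrent, and has mean $\bar x$ to within $\kappa$.*

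*Proof.* Put $\delta=\|k_\alpha-k_1\|_1$. The constants below do not depend on small $\delta$.

*Step 1: pseudo-orbits.* Extend the splitting $E^u\oplus E^s$ and an adapted norm $\|q\|=\max(\|q^u\|,\|q^s\|)$ continuously to a neighborhood of $\Lambda$. Choose a small bounded neighborhood $U$ with $P(\bar U)\subset U$. On $\bar U$, the diagonal blocks of $DP$ expand and contract by a factor at least $\lambda>1$. The off-diagonal blocks can be made as small as we wish by shrinking $U$. The *cone* is the set $\|q^s\|\le\|q^u\|$.

Cut $G$ off smoothly outside a large ball, and put $y=k_1*h$ and $y_j=y(j)$. Then

$$\dot y=-y+G(t,x),\qquad x-y=(k_\alpha-k_1)*h=O(\delta).\tag{20}$$

On $[j,j+1]$, both $x$ and $y$ are therefore within $C\delta$ of the integer-order solution through $y_j$. In particular, $y_{j+1}=P(y_j)+O(\delta)$. So $y_j$ stays in $U$, and the cutoff is never reached.

*Step 2: expansion and distortion.* Let $x_0=x_0(a)$ run affinely over a segment in $U$ tangent to the cone. By Fubini's theorem it suffices to treat almost every $a$. Primes denote derivatives in $a$.

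Let $\partial$ be either $\partial_a$ or $\partial_a^2-\vartheta\partial_a$, with $\vartheta$ constant, and put $q_j=\partial y_j$. For $t\ge0$ we have $\partial h=G_x\partial x+S$, where $S=0$ in the first case and $S=G_{xx}(x',x')$ in the second. For $t<0$ we have $\partial h=q_0$. Write

$$M_j=\max_{i\le j}\|q_i\|,\qquad S_j=\sup_{[0,j+1]}|S|,\qquad X_j=\sup_{t\le j+1}|\partial h|.$$

Apply $\partial$ to (20) and use Gronwall's inequality on each unit interval. This gives $X_j\le C(M_j+\delta X_j+S_j)$. Hence

$$\sup_{t\le j+1}|\partial x|\le C(M_j+S_j),\qquad q_{j+1}=DP(y_j)q_j+O(\delta M_j+S_j).\tag{21}$$

Put $\theta=(1-\lambda^{-1})/4$. For small $U$ and $\delta$, it follows that

$$\|q^u_{j+1}\|\ge\lambda\|q^u_j\|-\theta M_j-CS_j,\qquad\|q^s_{j+1}\|\le\lambda^{-1}\|q^s_j\|+\theta M_j+CS_j.\tag{22}$$

First take $\partial=\partial_a$. By induction, $y_j'$ lies in the cone. With $\lambda_1=\lambda-\theta>1$, we get

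$$\lambda_1\|y_j'\|\le\|y_{j+1}'\|\le C\|y_j'\|,\qquad|x'(t)|\le C\lambda_1^{\,t-J}|y_J'|\quad(0\le t\le J).\tag{23}$$

Next fix $J$, and choose $\vartheta=\vartheta_J$ so that $q_J^u=0$. This is possible because $E^u$ is one-dimensional. We have $S_j\le C|y_J'|^2$ for $j<J$. Iterating the first inequality of (22) backwards gives

$$\|q_j^u\|\le\Xi:=\frac{\theta M_J+C|y_J'|^2}{1-\lambda^{-1}}\qquad(j\le J).$$

The vector $q_0=-\vartheta_Jy_0'$ lies in the cone. Iterating the second inequality forwards thus gives $\|q_j^s\|\le\Xi$. Hence $M_J\le\Xi$, and so

$$|y_j''-\vartheta_Jy_j'|\le C|y_J'|^2\qquad(j\le J).$$

Compare these bounds for $J$ and $J-1$ at $j=J-1$. The result is $|\vartheta_J-\vartheta_{J-1}|\le C|y_J'|$. Since $\vartheta_0=0$, summation and (23) give $|\vartheta_J|\le C|y_J'|$. Therefore

$$|y_J''|\le C_0|y_J'|^2.\tag{24}$$

*Step 3: standard arcs.* Call a parametrized curve in $U$ *standard* if it is tangent to the cone, satisfies (24), and has adapted length between $1$ and $6$. By (24), its normalized parameter measure is uniformly comparable to arc length.

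For continuous $\varphi$, put

$$b_W=\Big|\frac1W\sum_{i<W}\varphi\circ P^i-\int\varphi\,d\mu\Big|.$$

We claim that the mean of $b_W$ over a standard arc tends to zero, uniformly over all such arcs. The oscillation of $b_W$ on local stable manifolds tends to zero uniformly. Cut the arc into boundedly many short pieces and use the holonomy bound of Theorem 1. For each $s>0$ and large $W$, the normalized measure of $\{b_W>s\}$ on the arc is then at most $C$ times the volume of $\{b_W>s/2\}$ in a fixed neighborhood of $\Lambda$. That volume tends to zero by Theorem 1, which proves the claim.

From some time $j_1$ on, (23) lets us choose nested finite partitions $\mathcal F_j$ of the parameter segment into intervals whose images under $y_j$ have length in $[3,6]$. These images are standard arcs. Probabilities below refer to normalized length in $a$.

*Step 4: averaging.* Let

$$Z_j=\Big|\frac1W\int_j^{j+W}x\,dt-\bar x\Big|.$$

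By (23), the oscillation of $Z_j$ on an atom of $\mathcal F_{j+W}$ is at most $C/W$. Fix $W$ so that this is at most $\kappa/8$, and so that Step 3 for $\varphi_0$ gives a mean of at most $\kappa/4$. For small $\delta$, the trajectory stays within $\kappa/4$ of the integer-order solution for $W$ periods. Thus $\mathbb E[Z_j\mid\mathcal F_j]\le\kappa/2$.

Apply Azuma's inequality to the bounded adapted variables $\mathbb E[Z_{j+iW}\mid\mathcal F_{j+(i+1)W}]$, $0\le i<l$. Except with probability $e^{-cl}$, the average of $x$ over $[j,j+lW]$ is within $3\kappa/4$ of $\bar x$.

Take $l=\lceil3c^{-1}\log J\rceil$ and sum over $j_1\le j\le J$. The total probability is $O(J^{-2})$, so the Borel–Cantelli lemma applies. The averages over windows starting before $j_1$ differ by $o(1)$ from the one starting at $j_1$. This proves the averaging property with $W_J=lW$.

*Step 5: recurrence.* Use linear coordinates $(\xi,\zeta)\in E^u\oplus E^s$ centered at $p_1(0)$. Consider the box $|\xi|\le r$, $\|\zeta\|\le3r$, where $r$ is small compared with $\rho$.

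Apply Step 3 to a bump function at $p_1(0)$, which lies in the support of $\mu$. There is $W'$ such that every standard arc has a point whose $P$-orbit comes within $r/8$ of $p_1(0)$ in fewer than $W'$ steps.

Given an atom of $\mathcal F_j$, apply this to its image with a piece of length one removed from each end. For small $\delta$ and some $i<W'$, the arc $y_{j+i}$ passes within $r/4$ of $p_1(0)$. It continues for length at least one on both sides. Inside the box, the cone condition gives $\|\zeta'\|\le2|\xi'|$. So a subarc crosses the box from $\xi=-r$ to $\xi=r$.

In the box, one step of the dynamics is the linear map $DP(p_1(0))$ plus an error $O(r^2+\delta)$. By the intermediate value theorem, each crossing arc contains a subarc whose next image again crosses. Nested intervals now give a parameter $a_*$ in the atom whose sampled trajectory stays in the box from time $j+W'$ on.

By (23) and (24), there is an interval around $a_*$, of relative length at least $C_2^{-N}$ in the atom, on which

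$$|x-p_\alpha|\le C(r+\delta)+\|p_\alpha-p_1\|\le\rho\qquad\text{throughout }[j+W',j+W'+N].$$

For a suitable integer $C_3$, at least half of this interval consists of whole atoms of $\mathcal F_{j+C_3N}$, again by (23). The probability of $\lceil NC_2^N\rceil$ successive failures, in trials of duration $C_3N$, is therefore at most $e^{-N/2}$. The Borel–Cantelli lemma proves recurrence. ∎

*Proof of Theorem 4.* Inequality (6) persists for $\alpha$ near one. In case (a), the tolerance $\kappa_0$ has a positive limit as $\alpha\to1$. Apply Lemma 5 with $\kappa$ equal to half of that limit, and then use both parts of Theorem 2. Case (b) follows from Lemma 5 and Theorem 3. ∎

**Remark 3.** The hypotheses of Theorem 4 can be met for every $m$, already in the plane. A power of a Plykin map [22] is isotopic to the identity, so it is the period map of a smooth periodic vector field. Kuznetsov [23] gives an explicit flow of this type, with hyperbolicity checked numerically. We may choose the power so that the attractor contains a fixed point.

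If $\bar x=\bar p_1$, make a small periodic change of coordinates that translates $p_1$ and is supported in a thin tube around it. This moves $\bar p_1$ by more than $\bar x$, because $\mu$ has no atoms. The attractor and the inequality $\bar x\ne\bar p_1$ then survive approximation by a field polynomial in $x$, by structural stability and the continuous dependence of $\mu$ [24].

Take $B=I$ and $\mathcal K=-A+sI$ with $s$ small. Since $Y_1(\bar x-\bar p_1)\neq0$, the nondegeneracy condition fails for at most one value of $s$. This gives a controller of order zero. The law (7) gives every higher order, because Steps 1–3 of Section 4.3 also hold at $\alpha=1$, where locality follows from the exponential dichotomy.

## 6. Conclusion

Small inputs can still capture stabilizable hyperbolic UPOs of FO systems along recurrent trajectories, but memory changes the waiting time. Under the stated averaging and nondegeneracy conditions, the classical power law becomes $\log\tau_\varepsilon\asymp\varepsilon^{-1/(m+\alpha)}$. This gives a precise sense in which delayed feedback outperforms linear feedback. Extrapolating the drift with quadratically spaced delays reduces the waiting time to a quasi-polynomial one, with gains and a robustness margin that do not depend on $\varepsilon$. For transitive uniformly hyperbolic attractors with one unstable direction and orders near one, the trajectory conditions hold almost everywhere.

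Two questions remain open. One is whether controllers with a fixed robustness margin can restore a power law. The other is whether the trajectory conditions hold for attractors that are not uniformly hyperbolic, as one expects to meet in the forced Duffing oscillator.
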